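# CAN ONE INEQUALITY EXPLAIN WHY PREDICTION DOES NOT IDENTIFY WHAT TO KEEP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) shows that one labeled source and unlabeled target documents do not determine which block a sparse attention router should retain. The theorem makes three claims about two indistinguishable worlds. Their optimal selectors differ, every set estimator fails with probability at least one half in one of them, and the minimax prediction risk is one quarter. The original proof gives a separate argument for each claim. We derive all three lower bounds from the triangle inequality for disagreement probabilities. The link is that the source risk of the wrong selector equals its target risk in the other world. The proof uses no prior, no case analysis over inputs, and no independence between blocks, so it also covers dependent blocks over any finite alphabet. We add short, self-contained proofs of the revealing-mixture duality and the informative-example law from the same paper.

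## 1 Introduction

An invoice lists a billing region and a delivery region. A question asks which region's tax applies, and a router may keep only one of the two lines. In the training archive the regions always coincide. At deployment they differ on half of the invoices, and no answers are available. The tax could follow either line. When the lines differ, no response matches both, so every learner errs on at least a quarter of the invoices under one of the two tax rules.

The same observation determines the optimal router. Suppose each region is equally common in the archive and on either deployment line. A model that reads only the billing line then scores the same in the archive as in a deployment governed by billing. To succeed both in the archive and in a deployment governed by delivery, it would have to succeed under both tax rules.

This example is the situation in Theorem 4 of Anonymous (2026). That paper does not label a main theorem. We take it to be Theorem 4, which answers the question in its title. We also treat one central result from each of its two positive sections. The results are as follows.

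1. **One inequality proves one-source ambiguity (Section 3).** We prove Theorem 4 in full, including randomized and dense learners and the exact minimax value. Its three lower-bound arguments become three substitutions into one inequality.
2. **One squared norm proves mixture duality (Section 4).** We prove Theorem 6 without Sion's theorem. The compactness and semicontinuity assumptions are not needed.
3. **Two moment calculations prove the informative-example law (Section 5).** We prove Theorem 12 with better constants, without citing a concentration or information inequality.

The first item is the main contribution. The original proof is already short, and the gain is that three arguments become one and several assumptions disappear. The other two items shorten the original dependency chains by classical methods, which we credit in Section 6 and do not claim as new.

## 2 Problem Setup

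We use the model of Anonymous (2026). An example consists of a document $D=(X_1,\dots,X_m)$, a query $Q$, and an answer $Y$. A *selector* $g\in\mathcal G_b$ keeps at most $b$ blocks. A *predictor* $h$ from a nonempty class $\mathcal H$ sees the query, the kept blocks, and their positions. Losses lie in $[0,1]$, and $R_e(g,h)$ denotes expected loss on source $e\in\{1,\dots,K\}$. Set

$$V(g)=\inf_{h\in\mathcal H}\max_e R_e(g,h),\qquad V^*=\inf_g V(g),\qquad \mathcal G_\star=\{g:V(g)=V^*\}.$$

Thus a selector is judged by its worst source, after one predictor has been fitted for all sources.

A *world* specifies the law of every source. In Section 3 there is a labeled source and an unlabeled target. A procedure may receive samples of any size from both, or even their exact observable laws, together with a random seed. A *set estimator* returns a guess for $\mathcal G_\star$. A *prediction learner* returns a guess for the answer to a fresh target document. It may be *dense*, meaning that it reads every block.

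## 3 Why One Inequality Gives All Three Obstructions

### 3.1 No output is close to two distant answers

For random variables on one probability space, write $d(U,T)=\Pr(U\ne T)$. Whenever $T_1\ne T_2$, the value $U$ differs from at least one of them. Therefore

$$\max\{d(U,T_1),\,d(U,T_2)\}\ \ge\ \tfrac12\,d(T_1,T_2). \tag{1}$$

This is the only inequality in the proof of the main theorem.

### 3.2 The source behaves like the other world

Consider two blocks over a finite alphabet $A$, a constant query, and zero-one loss. The selectors are $g_1$ and $g_2$, where $g_k$ keeps block $k$. Once the selector is fixed, the visible position is constant, so a predictor is a map $A\to A$. Let $\mathcal H$ be any class of such maps that contains the identity.

**Theorem 1 (One-source ambiguity).** *Fix a distribution $\mu$ on $A$. In the source, a single draw from $\mu$ supplies both blocks and the answer. In the target, $(X_1,X_2)$ has any joint law with both marginals equal to $\mu$ and*

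$$p=\Pr(X_1\ne X_2)>0.$$

*The target answer in world $j\in\{1,2\}$ is $X_j$. The two worlds then agree on the labeled source law and the unlabeled target law. When selectors are evaluated on source and target together, the following hold.*

1. *In world $j$, we have $V^*=0$ and $\mathcal G_\star=\{g_j\}$.*
2. *For any randomized set estimator, some world makes it wrong with probability at least $1/2$.*
3. *For any randomized prediction learner, dense or sparse, some world gives it expected target risk at least $p/2$. The minimax risk is exactly $p/2$.*

Taking independent fair bits and all binary predictors gives $p=1/2$. This case is exactly Theorem 4 of Anonymous (2026), whose worlds A and B are our worlds 1 and 2. In the terminology of that paper, both selectors are possibly optimal and neither is necessarily optimal.

The proof makes three substitutions into Eq. (1).

| Claim | $U$ | $T_1,\ T_2$ | Lower bound |
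|---|---|---|---|
| The wrong selector is suboptimal | $h(X_k)$ | $X_1,\ X_2$ | $p/2$ |
| The optimal set cannot be estimated | the estimated set | $\{g_1\},\ \{g_2\}$ | $1/2$ |
| The answer cannot be predicted | the predicted answer | $X_1,\ X_2$ | $p/2$ |

The first row works because a predictor reading block $k$ has source risk $d(h(X_k),X_k)$. In the world where the other block is the answer, its source and target risks are therefore its distances to the two blocks. Appendix B.1 gives the complete proof.

For independent fair bits, the minimax value also has a deterministic witness. The prediction $X_1X_2$ is wrong only on $(1,0)$ in world 1 and only on $(0,1)$ in world 2. Its risk is $1/4$ in both.

## 4 How Averaging Predictors Gives Mixture Certificates

Several labeled sources can resolve the ambiguity. For weights $\lambda$ in the probability simplex $\Delta_K$, let

$$\phi_g(\lambda)=\inf_{h\in\mathcal H}\sum_e\lambda_eR_e(g,h).$$

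This is the best risk available to selector $g$ on the corresponding mixture of sources.

**Theorem 2 (Revealing-mixture duality).** *Fix $g$. If $\mathcal H$ is convex and each map $h\mapsto R_e(g,h)$ is convex, then*

$$V(g)=\max_{\lambda\in\Delta_K}\phi_g(\lambda).$$

*Any maximizer $\lambda_g$ and any $g^*\in\mathcal G_\star$ satisfy*

$$\phi_g(\lambda_g)-\phi_{g^*}(\lambda_g)\ge V(g)-V^*.$$

Theorem 6 of Anonymous (2026) also assumes that $\mathcal H$ is compact and the risks are lower semicontinuous, and it invokes Sion (1958). The proof in Appendix B.2 tracks the accumulated excess risk of each source and chooses the next predictor against those totals. Their squared norm grows at most linearly, so the average excess vanishes on every source.

## 5 How Two Moments Determine the Cost of a Comparison

Consider two fixed selector and predictor pairs. An indicator $I$ with $\Pr(I=1)=\omega>0$ marks the informative documents. On those documents the loss difference is $W\in[-1,1]$. We observe $n$ independent copies of $Z=IW$. Put

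$$\theta=\mathbb E[W\mid I=1],\qquad s^2=\mathbb E[W^2\mid I=1],$$

and assume $|\theta|\ge\gamma>0$.

**Theorem 3 (Informative-example law).** *Let $0<\delta<1$. The sample mean of $Z$ has the sign of $\theta$ with probability at least $1-\delta$ whenever*

$$n\omega\gamma^2\ge 2\left(s^2+\frac{\gamma}{3}\right)\log(1/\delta). \tag{2}$$

*In particular, $n\omega\gamma^2\ge\frac83\log(1/\delta)$ suffices.*

*Conversely, for all $\omega,\gamma\in(0,1]$, there are two zero-one-loss worlds with informative rate $\omega$, conditional gap $\gamma$, and different optimal masks. If $n\omega\gamma^2\le1/17$, every procedure fails to return the optimal mask with probability at least $3/8$ in one of them.*

Theorem 12 of Anonymous (2026) has $2\gamma/3$ in place of $\gamma/3$ and $8\log(4/\delta)$ in place of $\frac83\log(1/\delta)$. Its lower bound requires $\gamma\le1/4$ and $n\omega\gamma^2\le1/128$. Each of those statements follows from Theorem 3.

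One exponential moment gives both sufficient conditions. For the lower bound, we use a noisy two-block example in which each block is sometimes corrupted. The second moment of its likelihood ratio is exactly $(1+\omega\gamma^2)^n$.

## 6 Related Work

**Indistinguishable worlds.** The model, the binary construction, and the three original theorems are due to Anonymous (2026). Ben-David et al. (2010b) prove earlier impossibility results for labeled source data and unlabeled target data. Wu et al. (2020) give an example with two coordinate features that such data cannot separate. Jhawar & Wang (2026, Theorem 1) state a two-world bound for choosing among actions. It yields our second claim once the first is known. Applied directly to all Boolean predictors on two fair bits, its regret bound is $1/8$ rather than the sharp $1/4$.

**Triangle inequalities.** Eq. (1) is classical. It is the separation step of the two-point method (Le Cam, 1973; Tsybakov, 2009, Chapter 2). The triangle inequality for classification error is also standard in domain adaptation (Ben-David et al., 2010a; Zhao et al., 2019, Lemma 4.2). Zhao et al. (2019) and Mehra et al. (2021) prove related lower bounds on joint or target error. Our addition is to identify the source risk with a target risk in the other world, so that the same inequality determines the optimal selectors.

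**Duality and moment methods.** Duality for finitely many convex functions without compactness goes back to Fan et al. (1957). Our recursion is the approachability argument of Blackwell (1956), as used in regret matching (Hart & Mas-Colell, 2000), with the clipping of Tammelin (2014). Freund & Schapire (1999) also derive a minimax theorem from repeated play. The upper bound in Theorem 3 is Bernstein's calculation with an uncentered second moment (Boucheron et al., 2013, Chapter 2). The lower bound uses the standard chi-square method (Tsybakov, 2009, Chapter 2).

## 7 Conclusion

One-source ambiguity follows from the fact that one output cannot equal two different answers. Applied to a predictor reading one block, this fact identifies the optimal selector. Applied to a set estimator and a prediction learner, it gives the two impossibility bounds. Equal marginals and a positive disagreement probability are the only properties of the target blocks that the argument uses. We have not revisited the other results of Anonymous (2026), including its uniform-recovery and adaptive-masking theorems.

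## AI USE STATEMENT

An AI model produced the proofs and text of this paper. They have not been checked with a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendix B proves all three theorems. No proof depends on a cited result or on numerical computation.

## A Result and Proof Map

Table 1 compares the ingredients of the proofs. Numbers in the first column refer to Anonymous (2026).

Table 1: What each proof uses.

| Statement | Original proof | Proof here |
|---|---|---|
| Theorem 4, optimal sets | independence of the target blocks | Eq. (1) |
| Theorem 4, set estimation | disjoint outputs averaged under a uniform prior | Eq. (1) |
| Theorem 4, prediction bound | conditional errors on each disagreeing input | Eq. (1) |
| Theorem 4, attainment | a randomly chosen block | unchanged |
| Theorem 6 | Sion's minimax theorem | one squared-norm recursion |
| Theorem 12, upper bounds | Bernstein, Chernoff, and conditional Hoeffding inequalities | one exponential moment |
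| Theorem 12, lower bound | KL estimate, tensorization, and Pinsker's inequality | one second moment |

## B Complete Proofs

### B.1 Proof of Theorem 1

The worlds differ only in the unobserved target answer. Realize them on one probability space, with the same observations, random seed, and fresh target document $(X_1,X_2)$. The output of any procedure is then the same random variable in both worlds.

1. A source example (two blocks and an answer) has the law of $(X_k,X_k,X_k)$. So in world $j$, the pair $(g_k,h)$ has worst-source risk
$$\max\{d(h(X_k),X_k),\ d(h(X_k),X_j)\}.$$
If $k=j$, the identity makes this zero. If $k\ne j$, Eq. (1) makes it at least $p/2>0$ for every $h$. Hence $V^*=0$ and $\mathcal G_\star=\{g_j\}$.

2. Apply Eq. (1) to the estimated set with $T_j=\{g_j\}$. Here $d(T_1,T_2)=1$.

3. Apply Eq. (1) to the predicted answer with $T_j=X_j$. Here $d(T_1,T_2)=p$. Copying a block chosen by a fair coin has risk $p/2$ in each world, so the bound is attained. □

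### B.2 Proof of Theorem 2

An average is at most a maximum, so

$$\phi_a(\lambda)\le V(a)\quad\text{for every selector }a\text{ and every }\lambda\in\Delta_K. \tag{3}$$

The function $\phi_g$ is an infimum of functions that are 1-Lipschitz in $\ell_1$. It is therefore continuous and attains a maximum $v$ on $\Delta_K$. By Eq. (3), $v\le V(g)$.

Suppose that $v<c<V(g)$ for some $c$, and let $x(h)=(R_e(g,h)-c)_{e\le K}\in[-1,1]^K$. Every vector $u\ge0$ admits an $h$ with $\langle u,x(h)\rangle\le0$. This is immediate for $u=0$, and otherwise follows from $\phi_g(u/\|u\|_1)<c$.

Start from $u_0=0$. Choose such a predictor $h_t$ for $u_{t-1}$, and set $u_t=(u_{t-1}+x(h_t))_+$, taking positive parts coordinatewise. Then

$$\|u_t\|_2^2\le\|u_{t-1}+x(h_t)\|_2^2\le\|u_{t-1}\|_2^2+K,$$

so $\|u_n\|_2\le\sqrt{nK}$. Also $x(h_t)\le u_t-u_{t-1}$ coordinatewise, so $\sum_{t\le n}x(h_t)\le u_n$. By convexity, the average $\bar h=\frac1n\sum_{t\le n}h_t$ lies in $\mathcal H$ and satisfies

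$$V(g)\le\max_eR_e(g,\bar h)\le c+\sqrt{K/n}.$$

For large $n$, this contradicts $c<V(g)$. Thus $v=V(g)$.

Finally, Eq. (3) gives $\phi_{g^*}(\lambda_g)\le V^*$. Subtract this from $\phi_g(\lambda_g)=V(g)$. □

### B.3 Proof of Theorem 3, upper statements

Replacing $W$ by $-W$ if necessary, assume $\theta\ge\gamma$. Then $\mathbb EZ\ge\omega\gamma$ and $\mathbb EZ^2=\omega s^2>0$. For $|z|\le1$ and $0<t<3$, the exponential series and the bound $k!\ge2\cdot3^{k-2}$ for $k\ge2$ give

$$e^{-tz}\le1-tz+\frac{t^2z^2}{2(1-t/3)}.$$

Take $t=\gamma/(s^2+\gamma/3)\in(0,3)$, for which $ts^2/(1-t/3)=\gamma$. Taking expectations yields

$$\mathbb Ee^{-tZ}\le1-t\omega\gamma/2\le e^{-t\omega\gamma/2}.$$

Since $\mathbf 1\{y\le0\}\le e^{-ty}$ and the documents are independent,

$$\Pr\Big(\sum_{i=1}^nZ_i\le0\Big)\le\big(\mathbb Ee^{-tZ}\big)^n\le\exp\left(-\frac{n\omega\gamma^2}{2(s^2+\gamma/3)}\right).$$

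Eq. (2) makes this at most $\delta$. The second sufficient condition implies Eq. (2), because $s^2\le1$ and $\gamma\le1$. □

### B.4 Proof of Theorem 3, lower statement

For $\sigma\in\{-1,0,1\}$, let $Y$ be a fair bit and let $\xi$ be independent of $Y$, with

$$P_\sigma(\xi=0)=1-\omega,\qquad P_\sigma(\xi=\pm1)=\frac{\omega(1\pm\sigma\gamma)}2.$$

Both blocks copy $Y$, except that $\xi=1$ flips the second and $\xi=-1$ flips the first. Use the selectors $g_1,g_2$, zero-one loss, and the predictor class containing only the identity.

The loss of $g_2$ minus the loss of $g_1$ equals $\xi$. Thus $I=|\xi|$ has mean $\omega$, and $\theta=\sigma\gamma$. The unique optimum is $g_1$ in world $\sigma=1$ and $g_2$ in world $\sigma=-1$. The law $P_0$ serves only as a reference.

The data are a function of $(Y_i,\xi_i)_{i\le n}$. The joint law of these variables and the procedure's seed has density $L_\sigma=\prod_i(1+\sigma\gamma\xi_i)$ with respect to $P_0$. Since $\mathbb E_0\xi=0$ and $\mathbb E_0\xi^2=\omega$, independence gives, for $\sigma=\pm1$,

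$$\mathbb E_0L_\sigma=1,\qquad \mathbb E_0(L_\sigma-1)^2=(1+\omega\gamma^2)^n-1\le e^{1/17}-1\le\frac1{16}.$$

The last step uses $e^y\le1/(1-y)$ for $y<1$.

Under $P_0$, one of the two selectors is returned with probability at most $1/2$. Choose $\sigma=\pm1$ so that this selector is optimal, and let $F$ be the event that it is not returned. The Cauchy–Schwarz inequality gives

$$P_\sigma(F)=P_0(F)+\mathbb E_0\big[(L_\sigma-1)(\mathbf 1_F-\tfrac12)\big]\ \ge\ \frac12-\frac14\cdot\frac12=\frac38. \qquad\square$$
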